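# Relaxation of Nonconvex Problems by Overlapping Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Hüsseinov's relaxation theorem for the Lipschitz convergence. The theorem concerns real-valued Lipschitz functions on an arbitrary bounded open set, and a continuous integrand that is superlinear in the gradient, locally uniformly in the other variables. The approximating functions are cut out by finitely many pyramids, which are allowed to overlap. One affine functional both controls their energy and yields the lower semicontinuity of the relaxed problem. Under additional coercivity and regularity assumptions, we also recover the absence of the Lavrentiev phenomenon in dimension one.

**Keywords** Relaxation, Lipschitz convergence, convexification, Lavrentiev phenomenon

**MR(2020) Subject Classification** 49J45, 52A41

## 1 Introduction

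To relax a functional $I$ on a space with a given convergence is to find a functional $J\le I$ such that every value $J(u)$ is the limit of $I$ along some sequence converging to $u$. Hüsseinov [11, Theorem 3.3] did this for
$$\int_\Omega f(t,u(t),u'(t))\,dt,$$
where $u$ is scalar and $f$ is continuous and superlinear in the gradient, locally uniformly in the other variables. The convergence is uniform convergence with bounded Lipschitz constants. He showed that convexifying $f$ in the gradient gives a lower semicontinuous relaxation, with boundary values preserved. Our purpose is to prove this theorem, in the same generality, from first principles.

The proof in [11] rests on three earlier results: a spannability theorem, a relaxation theorem under a gradient constraint [10], and a lower semicontinuity theorem [8]. The approximating sequence is supplied by the second of these. The recent extension by Bertin and Huguet [2] is also a reduction to the constrained case. The classical route to such constrained results, found in Ekeland and Temam [8, Chapter X] (see also [12]), is to construct oscillations with prescribed volume fractions around an affine function, and then to reach general functions by piecewise affine approximation.

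Closer to our argument is the pyramid construction of Cellina [4] and Friesecke [9], developed for nonaffine data by Sychev [13] and Zagatti [14]. The closest work is that of Bertin and Treu [3], who use it to relax integrands depending on the gradient alone. They insert pyramids at points of differentiability, estimate the energy on each one, and select disjoint pieces by a Vitali covering theorem. Lower-dimensional faces of the convexification require a separate construction. Both [2] and [3] admit discontinuous integrands, which we do not consider.

We borrow the pyramids, but observe that they need not be disjoint. It is enough to force the gradient, on most of $\Omega$, to take values at which $f$ is close to a supporting affine function. The energy is then nearly an affine functional of the gradient, so weak convergence determines it, whatever the proportions in which those values occur. A restriction on the values of the gradient survives taking minima, so any finite cover by pyramids will do. This removes the need for piecewise affine approximation, volume fractions, Vitali coverings and boundary corrections. The same affine functional also proves lower semicontinuity.

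Besides elementary convexity in $\mathbb R^n$ and basic measure theory, the proof uses two facts: a Lipschitz function is differentiable almost everywhere, and two Lipschitz functions have equal gradients almost everywhere on the set where they coincide.

Section 2 provides the affine functions, and Section 3 proves the relaxation theorem. Section 4, which is not needed for that proof, derives the one-dimensional consequences.

## 2 Affine Supports

We write $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^n$. For $g:\mathbb R^n\to\mathbb R$ bounded below, $g^{**}$ is the largest convex function below $g$. It is finite, so it has a supporting affine function at every point. Functions of several variables are convexified in the last one.

The next lemma is a uniform version of the classical fact that $g^{**}$ is spanned by points of the graph of $g$. The radius $R$ is obtained by bounding the slopes of supports, as in [11, Section 2]. It is essential that $R$ does not depend on $\varepsilon$.

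**Lemma 2.1** *Let $T$ be a compact subset of a Euclidean space. Let $f:T\times\mathbb R^n\to\mathbb R$ be continuous, with $f(\tau,\zeta)/|\zeta|\to\infty$ as $|\zeta|\to\infty$, uniformly in $\tau$. For every $r>0$ there is $R>0$ with the following property.*

*For each $\varepsilon\in(0,1)$ there are a number $\eta\in(0,1)$, a finite cover of $T\times B_r$ by relatively open sets $V_j$, affine functions $\ell_j$, and finite sets $Z_j\subset B_R$ such that, whenever $(\tau,\xi)\in V_j$, $\sigma\in T$ and $|\sigma-\tau|\le\eta$,*

a) *$f(\sigma,\cdot)\ge\ell_j$ on $\mathbb R^n$;*

b) *$f(\sigma,\cdot)\le\ell_j+\varepsilon$ on $Z_j$;*

c) *$\xi\in\operatorname{int}\operatorname{conv}Z_j$.*

*Proof* Take $M>0$ such that $f\ge-M$ everywhere and $f\le M$ on $T\times B_{r+1}$. Take $R$ such that $f(\sigma,\zeta)>M+2M|\zeta|+1$ for $\sigma\in T$, $|\zeta|>R$. Given $\varepsilon$, uniform continuity provides $\eta\in(0,1)$ with
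$$|f(\sigma,\zeta)-f(\tau,\zeta)|\le\varepsilon/3\quad\text{for }|\sigma-\tau|\le2\eta,\ \zeta\in B_R.\tag{2.1}$$

Fix $(\tau_0,\xi_0)\in T\times B_r$, put $g=f(\tau_0,\cdot)$, and let $\ell$ be an affine function supporting $g^{**}$ at $\xi_0$. Since $\ell(\xi_0)\ge-M$ and $\ell\le M$ on $B_{r+1}$, the gradient of $\ell$ has norm at most $2M$. Hence $\ell(\zeta)\le M+2M|\zeta|$, and
$$f(\sigma,\zeta)>\ell(\zeta)+1\quad\text{for }\sigma\in T,\ |\zeta|>R.\tag{2.2}$$

In particular, the contact set $C=\{g=\ell\}$ is compact. We claim that $\xi_0\in\operatorname{conv}C$. Otherwise there is an affine function $m$ with $m(\xi_0)>0$ and $m<0$ on $C$ (take $m=1$ if $C$ is empty). On the closed set $\{m\ge0\}$ the quotient $m/(g-\ell)$ is continuous and tends to zero at infinity, so it is bounded. Thus $\ell+\lambda m\le g$ on $\mathbb R^n$ for some $\lambda>0$, contradicting $g^{**}(\xi_0)=\ell(\xi_0)$.

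Write $\xi_0$ as a convex combination of finitely many points $\zeta_i\in C$. Let $Z$ consist of the points $\zeta_i\pm se_k$, where $e_1,\dots,e_n$ is the standard basis and $s>0$ is so small that $g\le\ell+\varepsilon/3$ on $Z$. Then $Z\subset B_R$ by (2.2), and $\operatorname{conv}Z$ contains the points $\xi_0\pm se_k$. Therefore
$$V=\{(\tau,\xi)\in T\times B_r:\ |\tau-\tau_0|<\eta,\ \xi\in\operatorname{int}\operatorname{conv}Z\}$$
is a relatively open neighbourhood of $(\tau_0,\xi_0)$. By (2.1) and (2.2), the triple $V$, $\ell-\varepsilon/3$, $Z$ satisfies a)–c). Finitely many such neighbourhoods cover $T\times B_r$. $\square$

**Corollary 2.2** *In the setting of Lemma 2.1,*
$$\ell_j(\xi)\le f^{**}(\tau,\xi)\le\ell_j(\xi)+\varepsilon\quad\text{for }(\tau,\xi)\in V_j,\tag{2.3}$$
*and $f^{**}$ is continuous on $T\times\mathbb R^n$.*

*Proof* The first inequality follows from a). By b), the convex function $f^{**}(\tau,\cdot)-\ell_j$ is at most $\varepsilon$ on $Z_j$, hence at $\xi$ by c). Since the $V_j$ are open and $\varepsilon,r$ are arbitrary, (2.3) implies continuity. $\square$

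## 3 Relaxation

Let $\Omega\subset\mathbb R^n$ be any bounded open set, $\Gamma$ any subset of $\partial\Omega$, and $\varphi:\Gamma\to\mathbb R$ any function. As in [11], $W^1_\infty(\Omega)$ denotes the real Lipschitz functions on $\overline\Omega$, and $E(\varphi)$ denotes those equal to $\varphi$ on $\Gamma$. We write $u'$ for the gradient of $u$ and $|A|$ for the Lebesgue measure of a set $A$.

Let $f:\overline\Omega\times\mathbb R\times\mathbb R^n\to\mathbb R$ be continuous, and assume that
$$f(t,x,\zeta)/|\zeta|\to\infty\ \text{ as }|\zeta|\to\infty,\quad\text{locally uniformly in }(t,x).\tag{3.1}$$
The limit is then uniform for $(t,x)$ in compact sets, so $f^{**}$ is continuous by Corollary 2.2. We compare the problems
$$J_f(u)=\int_\Omega f(t,u(t),u'(t))\,dt\to\inf,\qquad u\in E(\varphi),\tag{P}$$
$$J_{f^{**}}(u)=\int_\Omega f^{**}(t,u(t),u'(t))\,dt\to\inf,\qquad u\in E(\varphi).\tag{PR}$$

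**Definition 3.1** *Lipschitz convergence of $u_k$ to $u$ means that $u_k\to u$ uniformly on $\overline\Omega$ and that the $u_k$ have a common Lipschitz constant.*

This convergence implies
$$\int_\Omega p\cdot u_k'\,dt\to\int_\Omega p\cdot u'\,dt\quad\text{for every }p\in L^1(\Omega;\mathbb R^n).\tag{3.2}$$
Indeed, for smooth compactly supported $p$ one integrates by parts. Such fields are dense in $L^1$, and the gradients are uniformly bounded.

**Theorem 3.2** ([11, Theorem 3.3]) *Let $f$ be continuous and satisfy (3.1), and let $u\in W^1_\infty(\Omega)$.*

(i) *If $u_k\to u$ in the Lipschitz sense, then $\liminf_kJ_{f^{**}}(u_k)\ge J_{f^{**}}(u)$.*

(ii) *There are $u_k\in W^1_\infty(\Omega)$, each equal to $u$ near $\partial\Omega$, such that $u_k\to u$ in the Lipschitz sense and $J_f(u_k)\to J_{f^{**}}(u)$.*

*Since $J_{f^{**}}\le J_f$, problem (PR) is therefore a lower semicontinuous relaxation of (P) for the Lipschitz convergence.*

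The construction is contained in the following lemma, in which the integrand plays no part.

**Lemma 3.3** *Let $u$ be $L$-Lipschitz on $\overline\Omega$. Let $K_1,\dots,K_N$ be disjoint compact subsets of $\Omega$, and let $Z_1,\dots,Z_N$ be finite subsets of $B_R$. Suppose that at every $a\in K_j$ the function $u$ is differentiable and $u'(a)\in\operatorname{int}\operatorname{conv}Z_j$. Then for each $\delta>0$ there is a $(2L+R)$-Lipschitz function $v$ on $\overline\Omega$, equal to $u$ near $\partial\Omega$, such that*
$$\|v-u\|_\infty\le\delta\qquad\text{and}\qquad v'\in Z_j\ \text{ a.e. on }K_j\quad(j=1,\dots,N).$$

*Proof* Put $h_j(z)=\max_{\zeta\in Z_j}\zeta\cdot z$, and let $a\in K_j$. By assumption there is $c>0$ such that $h_j(z)\ge u'(a)\cdot z+2c|z|$ for all $z$. By differentiability, on a small closed ball $D_a\subset\Omega$ with centre $a$ and radius $\rho>0$ we have
$$u(a)+h_j(t-a)\ge u(t)+c|t-a|.$$
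Decrease $\rho$ so that $c\rho\le\delta$ and $D_a$ meets no $K_i$ with $i\ne j$. The pyramid
$$p_a(t)=u(a)+h_j(t-a)-c\rho$$
satisfies $u(t)-p_a(t)\le c(\rho-|t-a|)$ on $D_a$, with equality at $a$. Define $\psi_a=\max\{u-p_a,0\}$ on $D_a$ and $\psi_a=0$ elsewhere. This function vanishes on $\partial D_a$, so it is $(L+R)$-Lipschitz on $\mathbb R^n$. Moreover, $0\le\psi_a\le\delta$ and $\psi_a(a)>0$.

By compactness there is a finite set $F$ such that the open sets $\{\psi_a>0\}$, $a\in F$, cover $\bigcup_jK_j$. Put
$$v=u-\max_{a\in F}\psi_a$$
(and $v=u$ if all the $K_j$ are empty). Only the assertion about $v'$ needs checking.

At a point $t\in K_j$ the maximum is positive. If it is attained at $a$, then $t\in D_a$, so $a\in K_j$ and $v(t)=p_a(t)$. Thus $K_j$ is covered by finitely many sets, on each of which $v$ coincides with an affine function whose gradient lies in $Z_j$. Hence $v'\in Z_j$ almost everywhere on $K_j$. $\square$

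*Proof of Theorem 3.2* Let $L>0$ be a Lipschitz constant of $u$. Lemma 2.1, with
$$T=\overline\Omega\times[-\|u\|_\infty-1,\ \|u\|_\infty+1],\qquad r=L,$$
gives a radius $R$. Fix $\varepsilon\in(0,1)$ and take the corresponding $\eta,V_j,\ell_j,Z_j$.

Let $A_j$ be the set of points $t\in\Omega$ at which $u$ is differentiable and $j$ is the first index with $(t,u(t),u'(t))\in V_j$. These sets are measurable and disjoint, and they cover almost all of $\Omega$. Consider the affine functional
$$\Lambda(v)=\sum_j\int_{A_j}\ell_j(v'(t))\,dt.$$
It is continuous under Lipschitz convergence by (3.2), and (2.3) gives
$$\Lambda(u)\le J_{f^{**}}(u)\le\Lambda(u)+\varepsilon|\Omega|.\tag{3.3}$$
If $\|v-u\|_\infty\le\eta$ and $t\in A_j$, then a) and b) of Lemma 2.1 apply with $\sigma=(t,v(t))$.

(i) Property a) implies $f^{**}(\sigma,\cdot)\ge\ell_j$, so $J_{f^{**}}(u_k)\ge\Lambda(u_k)$ for large $k$. Consequently
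$$\liminf_kJ_{f^{**}}(u_k)\ge\Lambda(u)\ge J_{f^{**}}(u)-\varepsilon|\Omega|,$$
and $\varepsilon$ is arbitrary.

(ii) For $\delta\in(0,\eta]$, choose compact sets $K_j\subset A_j$ with $|\Omega\setminus\bigcup_jK_j|\le\delta$. By c), Lemma 3.3 applies; call the resulting function $v_\delta$. By b), $f(t,v_\delta,v_\delta')\le\ell_j(v_\delta')+\varepsilon$ almost everywhere on $K_j$. Hence
$$J_f(v_\delta)\le\Lambda(v_\delta)+\varepsilon|\Omega|+C_\varepsilon\delta,$$
where $C_\varepsilon$ bounds all the functions $|f-\ell_j|$ on $T\times B_{2L+R}$ and does not depend on $\delta$.

As $\delta\to0$, we have $v_\delta\to u$ in the Lipschitz sense, so $\Lambda(v_\delta)\to\Lambda(u)$. By (3.3), for small $\delta$ the function $v=v_\delta$ satisfies
$$\|v-u\|_\infty\le\varepsilon,\qquad J_f(v)\le J_{f^{**}}(u)+\varepsilon(|\Omega|+1).$$

Let $u_k$ be such a function for $\varepsilon=1/(k+1)$. Each $u_k$ equals $u$ near $\partial\Omega$ and is $(2L+R)$-Lipschitz, with $R$ independent of $k$. Thus $u_k\to u$ in the Lipschitz sense and $\limsup_kJ_f(u_k)\le J_{f^{**}}(u)$. Part (i) and $J_f\ge J_{f^{**}}$ give the opposite inequality for the lower limit. $\square$

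**Remark 3.4** In [11, Remark 3.2] the Lipschitz convergence is described by a topology: uniform convergence of the functions together with weak\* convergence of the gradients in $L^\infty$. The functional $\Lambda$ is continuous in this topology, so the proof of (i) applies verbatim to nets. Lower semicontinuity therefore holds in the topological sense as well.

**Corollary 3.5** *Under the assumptions of Theorem 3.2, problems (P) and (PR) have the same infimum, and every solution of (PR) is the Lipschitz limit of a minimizing sequence of (P).*

## 4 Minimizing Sequences and the Lavrentiev Phenomenon

Now let $\Omega=(a,b)$ and $\Gamma=\{a,b\}$, and let $AC(\varphi)$ be the set of absolutely continuous functions on $[a,b]$ with end values $\varphi$. We keep the assumptions of Section 3, so that $J_f$ and $J_{f^{**}}$ are defined on $AC(\varphi)$ with values in $(-\infty,+\infty]$. We add two more.

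(H1) $f(t,x,\zeta)\ge\kappa|\zeta|-\alpha|x|-\gamma_0(t)$ for some $\alpha\ge0$, $\kappa>\alpha(b-a)$ and $\gamma_0\in L^1(a,b)$.

(H2) $f$ is locally Lipschitz, and for every compact interval $S$ there are $c\ge0$ and $\gamma\in L^1(a,b)$ such that $|f_t|\le c|f|+\gamma(t)$ almost everywhere in $[a,b]\times S\times\mathbb R$.

These assumptions cover Theorems 4.3 and 4.4 of [11], with the usual understanding that the superlinear function in the growth condition of the former is bounded below. The next lemma is a regularity result of the type due to Clarke and Vinter [7]. We prove it by the well-known method of changing the time variable (cf. [1, 5]).

**Lemma 4.1** *Under (3.1), (H1) and (H2), the functional $J_{f^{**}}$ has a Lipschitz minimizer on $AC(\varphi)$.*

*Proof* The minorant in (H1) is convex in $\zeta$, so it also lies below $f^{**}$. Since $\|v\|_\infty\le|\varphi(a)|+\|v'\|_1$, we obtain
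$$J_{f^{**}}(v)\ge(\kappa-\alpha(b-a))\|v'\|_1-\text{const}.$$
Thus all admissible functions whose energy does not exceed that of the affine one take values in a single nondegenerate compact interval $S$.

On $[a,b]\times S\times\mathbb R$ the function $f^{**}$ is continuous and convex in $\zeta$. It is uniformly superlinear there, because it inherits from $f$ a minorant $k|\zeta|-C_k$ for every $k>0$. Tonelli's existence theorem (see [6, Chapter 11]) states that the integral of such an integrand attains its minimum over the $S$-valued absolutely continuous functions with given end values in $S$. The resulting function $u$ minimizes $J_{f^{**}}$ on all of $AC(\varphi)$.

Adding a constant to $f$ and enlarging $\gamma$, we may assume that $f\ge0$ on $[a,b]\times S\times\mathbb R$ and that $\gamma\ge0$. Put $G=f^{**}$ and $\mu=J_G(u)\in[0,\infty)$. By (H2) and Gronwall's inequality,
$$f(s,x,\zeta)\le e^{c|s-t|}\Big(f(t,x,\zeta)+\Big|\int_t^s\gamma\Big|\Big)\qquad(s,t\in[a,b])\tag{4.1}$$
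for almost all $(x,\zeta)\in S\times\mathbb R$, and then for all of them by continuity. Convexifying both sides shows that $G$ satisfies (4.1) too.

Next we show that
$$\omega(\lambda):=\inf\{G(t,x,\zeta)-2G(t,x,\zeta/2):\ t\in[a,b],\ x\in S,\ |\zeta|>\lambda\}\to\infty\tag{4.2}$$
as $\lambda\to\infty$. Let $|\zeta|=2y\ge2$, put $g(\rho)=G(t,x,\rho\operatorname{sgn}\zeta)$, and let $q=(g(2y)-g(y))/y$. Convexity gives
$$g(2y)-2g(y)=qy-g(y)\ge q-g(1)\ge\frac{g(y)-g(0)}{y}-g(1),$$
and the last expression tends to infinity with $y$, uniformly in $(t,x)$.

Suppose that $u'$ is not essentially bounded. Fix $r$ such that $\{|u'|\le r\}$ has positive measure. For large $\lambda>r$, the set $P=\{|u'|>\lambda\}$ has small measure $\beta>0$, so there is a set $Q\subset\{|u'|\le r\}$ of measure $2\beta$. Let $w=2$ on $P$, $w=1/2$ on $Q$, and $w=1$ elsewhere. Then $s(t)=a+\int_a^tw$ is an increasing bi-Lipschitz map of $[a,b]$ onto itself with $|s(t)-t|\le\beta$, and $u\circ s^{-1}\in AC(\varphi)$.

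Let $C$ be the maximum of $G$ on $[a,b]\times S\times[-2r,2r]$. Minimality, (4.1) for $G$, and Fubini's theorem give
$$\begin{aligned}\mu&\le\int_a^bG(s(t),u,u'/w)\,w\,dt\\&\le e^{c\beta}\Big(\int_a^bG(t,u,u'/w)\,w\,dt+4\beta\|\gamma\|_1\Big)\\&\le e^{c\beta}\big(\mu-\beta\omega(\lambda)+\beta C+4\beta\|\gamma\|_1\big).\end{aligned}$$
Since $e^{-c\beta}\ge1-c\beta$, it follows that $\omega(\lambda)\le c\mu+C+4\|\gamma\|_1$ for all large $\lambda$. This contradicts (4.2). $\square$

**Theorem 4.2** *Under (3.1), (H1) and (H2), the functional $J_f$ has a minimizing sequence on $AC(\varphi)$ that converges in the Lipschitz sense to a minimizer of $J_{f^{**}}$. In particular, the infima of $J_f$ over $AC(\varphi)$ and over $E(\varphi)$ are equal, so there is no Lavrentiev phenomenon.*

*Proof* Apply Theorem 3.2 (ii) to the minimizer $u$ of Lemma 4.1. The resulting functions $u_k\in E(\varphi)$ converge to $u$ in the Lipschitz sense, and
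$$\lim_kJ_f(u_k)=\min_{AC(\varphi)}J_{f^{**}}\le\inf_{AC(\varphi)}J_f.\qquad\square$$
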